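# The sharp tail condition for uniqueness and propagation of chaos in consensus-based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much integrability of the initial datum the mean-field equation of Consensus-Based Optimization (CBO) requires. For a bounded objective whose local Lipschitz constant grows like $|x|^s$, the available theory asks for $s+2$ moments. We show that the threshold is $s+1$, and we give a necessary and sufficient tail condition for uniqueness. Below the threshold, the mean-field description itself can break down. We construct a smooth objective with a unique global minimizer, and a smooth positive initial density, for which the anisotropic CBO particle system breaks symmetry spontaneously and propagation of chaos fails along every subsequence. For objectives with two-sided power growth, no moment is needed.

## 1. Introduction

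Consensus-Based Optimization [11] searches for a global minimizer of a function $f\colon\mathbb R^d\to\mathbb R$ by means of $N$ agents. They start from independent positions with common law $\rho_0$ and evolve, for $t\in[0,T]$, according to

$$
dX^i_t=-\lambda(X^i_t-m^N_t)\,dt+S(X^i_t-m^N_t)\,dB^i_t,\qquad m^N_t=\mathcal M_\beta\Big(\frac1N\sum_{j=1}^N\delta_{X^j_t}\Big).\tag{1.1}
$$

Here $\lambda,\beta>0$, the $B^i$ are independent Brownian motions, and the *consensus point* of a measure $\mu$ is

$$
\mathcal M_\beta(\mu)=\frac{\int\Phi\,d\mu}{\int w\,d\mu},\qquad w=e^{-\beta f},\qquad \Phi(x)=x\,w(x).
$$

The map $S\colon\mathbb R^d\to\mathbb R^{d\times d}$ is Lipschitz, with $S(0)=0$. The usual choices are the isotropic noise $S(u)=\sigma|u|I_d$ of [11] and the *anisotropic* noise $S(u)=\sigma\operatorname{diag}(u)$ of [5]. The method is usually analysed through the mean-field equation

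$$
dX_t=-\lambda\big(X_t-\mathcal M_\beta(\rho_t)\big)\,dt+S\big(X_t-\mathcal M_\beta(\rho_t)\big)\,dB_t,\qquad \rho_t=\operatorname{Law}(X_t).\tag{1.2}
$$

Well-posedness of (1.2) was first proved in [4]. It was extended in [7] to the class $\mathcal O(s,\ell)$ of objectives which grow like $|x|^\ell$ and have local Lipschitz constant $O(|x|^s)$ (see Definition 3.1). Baldi [2] gave a second proof, by a cut-off in Wasserstein space. Both [2] and [7] assume $X_0\in L^p$ with $p\ge 2\vee p_{\mathcal M}(s,\ell)$, where $p_{\mathcal M}(s,0)=s+2$ and $p_{\mathcal M}(s,\ell)=1$ for $\ell>0$. Propagation of chaos was obtained by compactness in [9], and with a rate in [7] under $4\vee 2p_{\mathcal M}(s,\ell)$ moments. More recent results treat rapidly decaying weights [13] and bounded initial densities [10], both with four moments, and bounded globally Lipschitz objectives [8].

The cut-off of [2] acts on the $p$-th moment, and so raises the question studied here. *Is the critical exponent $p_{\mathcal M}$ a property of CBO or of the proof, and does anything go wrong when the moment is missing?*

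The answer is expressed by the tail condition

$$
\int_1^\infty\frac{dr}{r\,\Lambda(r)^2}=\infty,\qquad\text{where}\quad \Lambda(r)=1+\mathbb E\big[\,|X_0|\,(|X_0|\wedge r)^s\big].\tag{T}
$$

It holds whenever $X_0\in L^{s+1}$, since $\Lambda$ is then bounded.

**Theorem 1.1.** *Let $f\in\mathcal O(s,\ell)$.*

1. *If $\ell>0$, then (1.2) has a pathwise unique strong solution for every $X_0$.*
2. *If $\ell=0$ and $\mathbb E|X_0|<\infty$, then (1.2) has a strong solution. If (T) also holds, the solution is pathwise unique and propagation of chaos holds: for each $i$, $\sup_{t\le T}|X^i_t-\bar X^i_t|\to0$ in probability, where $\bar X^i$ solves (1.2) with data $X^i_0,B^i$.*

Uniqueness holds among all solutions, with no condition on $t\mapsto\mathcal M_\beta(\rho_t)$. When $\ell=0$, a first moment is needed just to define the consensus point. The next result shows that (T) cannot be weakened at all, as a condition on the law of $|X_0|$.

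**Theorem 1.2.** *Let $d\ge2$, let $s,\beta>0$, and let the noise be anisotropic. There is $f\in\mathcal O(s,0)$ with the following property. Every law on $[0,\infty)$ with finite mean that violates (T) is the law of $|X_0|$ for some $X_0$ such that, for all $\lambda,\sigma,T>0$, equation (1.2) has a continuum of strong solutions with distinct laws.*

The particle system is well posed for every locally Lipschitz $f$ and every initial law [7, Theorem 2.2]. One might therefore expect it to select one solution of (1.2). Our main result is that it need not do so.

**Theorem 1.3.** *Let $d=2$, let $s,\beta>0$ and $1\le p<s+1$, and let the noise be anisotropic. There exist an even $f\in C^\infty\cap\mathcal O(s,0)$ with a unique global minimizer, and a law $\rho_0$ with finite $p$-th moment and a smooth, positive, even density, with the following property. For all $\lambda,\sigma,T>0$ there are $\nu>0$ and $t_0\in(0,T]$ such that:*

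1. *For either choice of sign,*
$$\liminf_{N\to\infty}\ \mathbb P\big(\pm m^N_j(t)\ge t^{\nu}\ \text{ for all }t\le t_0\text{ and }j=1,2\big)\ge\tfrac15 .$$
2. *For every $t\in(0,t_0]$ there is a bounded continuous $\psi$ with*
$$\liminf_{N\to\infty}\operatorname{Cov}\big(\psi(X^1_t),\psi(X^2_t)\big)>0 .$$
*In particular, no subsequence of the particle systems is chaotic at time $t$.*
3. *Equation (1.2) has at least three solutions.*

Thus $p=s+1$ is the exact moment threshold in $\mathcal O(s,0)$, both for uniqueness and for the mean-field limit. The counterexamples use anisotropic noise and $d\ge2$. We do not claim that (T) is necessary for isotropic noise or for $d=1$, and we do not identify the limit laws in Theorem 1.3.

### 1.1. Plan of the paper

Section 2 compares our approach with earlier ones, and Section 3 collects the basic estimates. Theorems 1.1, 1.2 and 1.3 are proved in Sections 4, 5 and 6. Appendix A describes the limit points of the particle system.

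### 1.2. Notation and preliminaries

We write $\langle x\rangle=1+|x|$ and $\Psi=(w,\Phi)$. Subscripts $1,2$ denote coordinates, and $e_1,e_2$ are the coordinate vectors. The modulus of continuity of a path at scale $h$ is $\operatorname{osc}_h$. Positive constants $c,C$ may change from line to line.

Initial data are $\mathscr F_0$-measurable, and

$$\|Y\|_n=\mathbb E\big[|Y|^n\,\big|\,\mathscr F_0\big]^{1/n}$$

denotes the **conditional** $L^n$ norm.

A *solution* of (1.2) is a continuous adapted process for which $m_t=\mathcal M_\beta(\rho_t)$ is defined at every $t$, the integral $\int_0^T(|X_t-m_t|+|S(X_t-m_t)|^2)\,dt$ is almost surely finite, and the equation holds in integral form.

A *control* is a progressively measurable $\mathbb R^d$-valued process $m$ with bounded paths. We let $X^m$ solve

$$dX^m_t=-\lambda(X^m_t-m_t)\,dt+S(X^m_t-m_t)\,dB_t,\qquad X^m_0=X_0,$$

and we write $\hat X$ for the solution with $m\equiv0$. For deterministic $m$ we set $\mathcal T(m)_t=\mathcal M_\beta(\operatorname{Law}X^m_t)$.

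## 2. Strategies for uniqueness and non-uniqueness

### 2.1. The established proofs

The proofs in [4, 7] look for fixed points of $\mathcal T$, and we borrow this formulation. The proof in [2] reduces (1.2) to the globally Lipschitz setting of Sznitman [14]. All three use a local Lipschitz estimate for $\mathcal M_\beta$ in a Wasserstein distance. The exponent $s+2$ is optimal for the estimate used in [2, 7] (Remark 5.3), so the cut-off argument cannot reach $s+1$.

### 2.2. Earlier examples of non-uniqueness

Scheutzow [12] showed that locally Lipschitz coefficients do not guarantee uniqueness for McKean–Vlasov equations. Bergerhausen, Nikolaev and Prömel [3] obtained non-uniqueness for Hölder diffusion coefficients from a spreading estimate and Schauder's theorem. Section 5 uses the same two ingredients.

The selection of solutions of a non-Lipschitz ODE by vanishing noise goes back to Bafico and P. Baldi [1]. The time $\delta$ in Section 6 plays the role of the transition time of Delarue and Flandoli [6]. We know of no earlier example of non-uniqueness, or of failure of chaos, for CBO with $f\in\mathcal O(s,\ell)$.

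### 2.3. The present approach

A Wasserstein estimate must allow the whole displacement to be spent on the farthest agents. The dynamics cannot do this. A change of size $q$ in the consensus curve, measured in $L^2(0,t)$, moves every agent by $O(q)$, wherever it started. Conditioning on $X_0$ exploits this and saves one moment.

For the converse, we place distant agents near the coordinate axes. While the consensus point is at the origin, anisotropic noise hardly moves them transversally. A small motion of the consensus point pushes them across a steep slope of $f$, which changes their weights and moves the consensus point further. In Section 6 this feedback amplifies the sampling error of the initial positions. The main difficulty there is to preserve the sign of the feedback, because the noise displaces an agent much more than the drift does. A backward heat flow, run with the random clock $\sigma^2\int (m^N_j)^2\,dt$, removes the leading effect of the noise and leaves a positive kernel.

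## 3. Assumptions on the objective and their consequences

**Definition 3.1** ([2, 7]). Let $s,\ell\ge0$. A function $f$ belongs to $\mathcal O(s,\ell)$ if $f_*=\inf f$ is finite and, for some positive constants and all $x,y$,

$$|f(x)-f(y)|\le L_f(1+|x|+|y|)^s|x-y|,\qquad c_b|x|^\ell-C_b\le f(x)-f_*\le c_a|x|^\ell+C_a .$$

If $\ell>0$, then $\Psi$ is bounded and globally Lipschitz. If $\ell=0$, then $w$ lies between two positive constants and $|w(x)-w(y)|\le C\min\{1,\langle x\rangle^s|x-y|\}$. Writing $\Phi(x)-\Phi(y)=(x-y)w(y)+x(w(x)-w(y))$, we obtain in this case

$$|\Psi(x)-\Psi(y)|\le C|x-y|+C\min\{\langle x\rangle,\langle x\rangle^{s+1}|x-y|\}.\tag{3.1}$$

**Lemma 3.2.** *Let $m,m'$ be controls, $\vartheta\le T$ a stopping time, and $n\ge2$. Then*

$$\Big\|\sup_{t\le T}|\hat X_t|\Big\|_n\le C|X_0|,\qquad \Big\|\sup_{t\le\vartheta}|X^m_t-X^{m'}_t|\Big\|_n\le C\Big\|\Big(\int_0^\vartheta|m-m'|^2dt\Big)^{1/2}\Big\|_n .\tag{3.2}$$

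*If $|m|\le K$ on $[0,\vartheta)$, then also*

$$\Big\|\sup_{r\le t\le r+h}|X^m_{t\wedge\vartheta}-X^m_{r\wedge\vartheta}|\Big\|_n\le C_K\sqrt h\,\langle X_0\rangle.\tag{3.3}$$

*Proof.* The process $D=X^m-X^{m'}$ starts at zero, and its coefficients are bounded by $C(|D|+|m-m'|)$. The coefficients of $\hat X$ are bounded by $C|\hat X|$. After localization, the conditional Burkholder–Davis–Gundy and Grönwall inequalities give (3.2). One more application of the former gives (3.3). ∎

From now on, $X_0$ is integrable when $\ell=0$. We define the concave modulus

$$\omega(q)=q+\mathbb E\big[|X_0|\min\{1,|X_0|^sq\}\big]\quad(\ell=0),\qquad \omega(q)=q\quad(\ell>0).$$

If $\ell=0$ and $s>0$, then $\omega(q)=q\,\Lambda(q^{-1/s})$, and a change of variables shows that (T) is equivalent to

$$\int_{0}^1\frac{dv}{\omega(\sqrt v)^2}=\infty.\tag{3.4}$$

If $\ell>0$ or $s=0$, then $\omega(q)\le Cq$, so (3.4) always holds.

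**Proposition 3.3.** *Let $m,m'$ be controls bounded by a constant $K$.*

1. *If $\int_0^\vartheta|m-m'|^2dt\le q^2$ for a constant $q$, then $\mathbb E\sup_{t\le\vartheta}|\Psi(X^m_t)-\Psi(X^{m'}_t)|\le C_K\,\omega(q)$.*
2. *As $h\to0$, $\mathbb E\operatorname{osc}_h\Psi(X^m)\to0$ uniformly in $m$.*
3. *For deterministic controls, the curves $\mathcal T(m)$ are equicontinuous, and*
$$|\mathcal T(m)_t|\le C_0\big(1+\|m\|_{L^2(0,t)}\big),\qquad |\mathcal T(m)_t-\mathcal T(m')_t|\le C_K\,\omega\big(\|m-m'\|_{L^2(0,t)}\big),\tag{3.5}$$
*where $C_0$ does not depend on $K$.*

*Proof.* Let $\ell=0$. By (3.1), (3.2) and the conditional Cauchy–Schwarz inequality, the conditional expectation of the supremum in (1) is at most

$$C_K\big(q+\min\{\langle X_0\rangle,\langle X_0\rangle^{s+1}q\}\big).$$

Taking expectations gives (1). Kolmogorov's criterion and (3.3) give $\|\operatorname{osc}_hX^m\|_2\le C_Kh^{1/4}\langle X_0\rangle$. The expectation in (2) is therefore at most $C_K\mathbb E\min\{\langle X_0\rangle,\langle X_0\rangle^{s+2}h^{1/4}\}$, which tends to zero. Since $w$ is bounded above and away from zero, (3) follows from (1), (2) and (3.2).

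Let $\ell>0$, and normalize $f_*=0$. Claims (1) and (2) follow in the same way, since $\Psi$ is bounded and Lipschitz. By (3.2), we have $\mathbb P(|X^m_t|\le r)\ge1/2$ for $r=C(1+\|m\|_{L^2(0,t)})$, with $C$ depending on $\rho_0$. Hence $\mathbb Ew(X^m_t)\ge ce^{-\beta c_ar^\ell}$. Moreover $|\Phi(x)|\le Ce^{-\beta c_b|x|^\ell/2}$. Splitting the numerator of $\mathcal M_\beta$ at $|x|=(2c_a/c_b)^{1/\ell}r$ gives $|\mathcal T(m)_t|\le C(1+r)$. The rest of (3) follows from (1), (2) and the lower bound on the denominator. ∎

## 4. Proof of existence and uniqueness through conditioning

The uniqueness classes in [7] and [2] consist of the solutions whose consensus curve is, respectively, continuous and bounded. We first observe that neither requirement is a restriction.

**Lemma 4.1.** *For every solution of (1.2), the curve $m_t=\mathcal M_\beta(\rho_t)$ is continuous.*

*Proof.* By dominated convergence, it is enough to show that $\sup_t|\Psi(X_t)|$ is integrable. This is clear if $\ell>0$. Let $\ell=0$. Since $X$ has continuous paths and $S$ is Lipschitz, the definition of a solution forces $m\in L^1(0,T)$ and $S(-m)\in L^2(0,T)$. We have $|S(X-m)|\le C|X|+|S(-m)|$, so the argument of Lemma 3.2 gives

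$$\Big\|\sup_t|X_t|\Big\|_2\le C\big(|X_0|+\|m\|_{L^1}+\|S(-m)\|_{L^2}\big).$$

The right-hand side is integrable. ∎

Solutions of (1.2) are thus exactly the processes $X^m$ with $m$ a continuous fixed point of $\mathcal T$. In particular, they are all strong solutions.

*Proof of Theorem 1.1.* Consider the closed convex set

$$\mathcal K=\big\{m\in C([0,T],\mathbb R^d):\ |m_t|\le2(1+C_0)e^{2C_0^2t}\big\}.$$

Let $z$ be a continuous curve with $|z|\le1$. By Proposition 3.3, the map $m\mapsto\mathcal T(m)+z$ sends $\mathcal K$ continuously into a compact subset of itself. Schauder's theorem with $z=0$ gives existence.

Let $m,m'$ be two fixed points, and put $Q(t)=\int_0^t|m-m'|^2dr$. By (3.5), $Q'\le C\omega(\sqrt Q)^2$, and $Q(0)=0$. Under (3.4), Osgood's lemma gives $Q\equiv0$. This proves uniqueness.

Finally, let $\ell=0$ and assume (T). By Proposition A.1, $m^N$ converges uniformly, in probability, to the unique fixed point $m$. The convergence of $X^i$ follows by applying (3.2) up to the first time at which $|m^N-m|\ge\epsilon$, and then letting $\epsilon\to0$. ∎

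## 5. A spreading estimate and the proof of non-uniqueness

It is enough to treat $d=2$, since further coordinates can be set to zero. Let $g$ be smooth, odd and nondecreasing, with $g=0$ on $[0,1]$ and $g=1$ on $[2,\infty)$. Define $f=-\beta^{-1}\log w$, where

$$w(x)=3+V(x_1,x_2)+V(x_2,x_1),\qquad V(x,y)=g(x)\min\{1,|x|^s|y|\}.\tag{5.1}$$

Then $1\le w\le5$ and $|\nabla w|\le C\langle x\rangle^s$ almost everywhere, so $f\in\mathcal O(s,0)$.

Let $R$ have the prescribed law violating (T). Put $X_0=R\,\mathbf e$, with $\mathbf e$ independent of $R$ and uniform on $\{\pm e_1,\pm e_2\}$. The process $\hat X$ is centred and stays on the axes, where $w=3$. Hence $\mathcal T(0)=0$.

**Lemma 5.1.** *There are $c_*,q_*>0$ such that $|\mathcal T(m)_t|\ge c_*\,\omega(q)$ for every deterministic control $m$ and every $t\le T$ with $q:=\|m\|_{L^2(0,t)}\le q_*$.*

*Proof.* By symmetry, assume $\int_0^tm_2^2\,dr\ge q^2/2$. The coordinates of $X=X^m_t$ are $X_j=G_jX_{0,j}+Y_j$. Here $G_j=\exp(\sigma B_j(t)-(\lambda+\sigma^2/2)t)$, and $Y_j$ solves the $j$-th scalar equation started from zero. The variables $X_0$, $(G_1,Y_1)$ and $(G_2,Y_2)$ are independent.

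By (3.2), $\mathbb EY_j^4\le Cq^4$. Itô's formula and Young's inequality give

$$\frac d{dt}\mathbb EY_2^2\ge\frac{\sigma^2}2m_2^2-C\,\mathbb EY_2^2 ,$$

so $\mathbb EY_2^2\ge cq^2$. The Paley–Zygmund inequality yields $\mathbb P(|Y_2|\ge cq)\ge c$. For small $q$ we also have $\mathbb P(G_1\ge\frac12,\ |Y_1|\le1)\ge c$, uniformly in $t\le T$.

On the intersection of these two events with $\{\mathbf e=\pm e_1,\ R\ge6\}$, we have $|X_1|\ge R/3\ge2$ and $X_2=Y_2$. Since $xV(x,y)\ge0$ everywhere,

$$\mathbb E[X_1V(X_1,X_2)]\ge c\,\mathbb E\big[R\min\{1,R^sq\};\,R\ge6\big]\ge c\,\omega(q)-Cq .$$

The other two terms of $\mathbb E\Phi_1(X)$ are $O(q)$. Indeed, $\mathbb EX_1=\mathbb EY_1$, and splitting according to $\mathbf e$ gives

$$\mathbb E|X_1V(X_2,X_1)|\le\mathbb E|Y_1|+\mathbb E\big[RG_1+|Y_1|\big]\,\mathbb P(|Y_2|>1)\le Cq .$$

Since (T) fails, $\Lambda$ is unbounded, so $\omega(q)/q\to\infty$ as $q\to0$. The lemma follows because $w\le5$. ∎

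*Proof of Theorem 1.2.* Fix $\tau\in[0,T)$. For large $n$, choose a nonzero continuous curve $z_n$, supported in $[\tau,\tau+1/n]$, with $|z_n|\le1/n$. The map $\mathcal T+z_n$ preserves the set of curves in $\mathcal K$ that vanish on $[0,\tau]$. By Schauder's theorem it has a fixed point $m^n$ in this set.

Put $Q_n(t)=\int_0^t|m^n|^2dr$. Then $Q_n(\tau+1/n)>0$, since otherwise $z_n$ would vanish. After time $\tau+1/n$, Lemma 5.1 gives $Q_n'\ge c_*^2\,\omega(\sqrt{Q_n})^2$ as long as $Q_n\le q_*^2$. The function $\Gamma(Q)=\int_0^Q\omega(\sqrt v)^{-2}dv$ is finite because (3.4) fails, and so

$$\Gamma(Q_n(t))\ge\min\big\{c_*^2(t-\tau-1/n),\ \Gamma(q_*^2)\big\}.$$

The sequence $m^n=\mathcal T(m^n)+z_n$ is relatively compact, and any limit $m$ is a fixed point of $\mathcal T$. It vanishes on $[0,\tau]$ and satisfies $\int_0^t|m|^2dr>0$ for every $t>\tau$. Different values of $\tau$ give different consensus curves, hence different laws. ∎

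**Remark 5.2** (Noise can destroy uniqueness). If $S=0$, then $|X^m_t-X^{m'}_t|\le\lambda\int_0^t|m-m'|\,dr$. The proof of Theorem 1.1, with $L^1(0,t)$ in place of $L^2(0,t)$, then gives uniqueness whenever $\int_1^\infty dr/(r\Lambda(r))=\infty$. For $\mathbb P(R>r)=r^{-s-1}$, $r\ge1$, we have $\Lambda(r)\asymp1+\log r$. With this tail, example (5.1) has one solution for $\sigma=0$ and a continuum for every $\sigma>0$.

**Remark 5.3** (The exponent $s+2$). With the weight (5.1), take $\mu=(1-r^{-p})\delta_0+r^{-p}\delta_{(r,0)}$, and obtain $\mu'$ by moving the second atom to $(r,r^{-s})$. As $r\to\infty$, the $p$-th moments stay bounded, $W_p(\mu,\mu')\le r^{-s-1}$, and $|\mathcal M_\beta(\mu)-\mathcal M_\beta(\mu')|\ge cr^{1-p}$. So $\mathcal M_\beta$ is not $W_p$-Lipschitz on sets of bounded $p$-th moment when $p<s+2$.

**Remark 5.4** (Bounded initial data). Outside the classes $\mathcal O(s,0)$, the tails created by the noise are already enough. Take $R\equiv1$ and $V(x,y)=g(x)z^2/(1+z^2)$ with $z=e^{|x|}y$. For $t\ge\tau>0$ and small $q$,

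$$\mathbb P\big(G_1\ge1+\log(1/q)\big)\ge\exp\big(-C_\tau(\log\log(1/q))^2\big).$$

Using this event in place of $\{G_1\ge\frac12,\ R\ge6\}$ proves Lemma 5.1 for $t\ge\tau$, with $\sqrt q$ in place of $\omega(q)$. The map $\mathcal T$ remains continuous and compact, because $\mathcal M_\beta$ is uniformly $W_1$-continuous on sets of bounded second moment. Thus uniqueness fails for a smooth bounded objective and a four-point initial law.

## 6. An instability estimate and the failure of propagation of chaos

### 6.1. The objective and the initial law

Put $k=s+1$, and choose $\alpha\in(p,k)$ with $\alpha\ge3k/4$ and $\alpha\ne2$. Set

$$\gamma=\frac\alpha k,\qquad\varepsilon=1-\gamma,\qquad b=\frac1\varepsilon,\qquad a=b-\frac12,\qquad\eta=\frac1{40},\qquad\kappa=\frac{\varepsilon\eta}2 .$$

Then $\frac34\le\gamma<1$, $b\ge4$ and $\gamma b=a-\frac12$.

Let $\chi\colon\mathbb R\to[0,1]$ be smooth and even, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. For $\tau\ge0$, define

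$$U(x,y,\tau)=\chi(x)\,\phi(z),\qquad z=\frac y\Delta,\qquad\Delta=\big(|x|^{-2k}+\tau\big)^{1/2},\qquad\phi(z)=\int_0^ze^{-v^2/2}dv,$$

and write $U_0=U(\cdot,\cdot,0)$. Direct differentiation gives $U_\tau=\frac12U_{yy}$, $|U_\tau|\le C|x|^{2k}$, and

$$\mathsf K:=\lambda U_y-\sigma^2yU_{yy}=\frac{\chi(x)}\Delta\,(\lambda+\sigma^2z^2)\,e^{-z^2/2}\in\Big[0,\frac C\Delta\Big].\tag{6.1}$$

Moreover, uniformly in $\tau$,

$$|U|+|xU_x|+|x^2U_{xx}|+|yU_y|+|y^2U_{yy}|\le C\min\{1,|x|^k|y|\}.\tag{6.2}$$

Indeed, each term is a combination of $\phi(z)$, $z\phi'(z)$ and $z^2\phi''(z)$ with bounded coefficients, and $|z|\le|x|^k|y|$.

Let $w_0(x)=5+5e^{-|x|^2/(1-|x|^2)}$ in the open unit disc and $w_0=5$ outside it. We take $f=-\beta^{-1}\log w$, where

$$w(x)=w_0(x)+W(x),\qquad W(x)=\frac{U_0(x_1,x_2)}{x_1}+\frac{U_0(x_2,x_1)}{x_2}.$$

The function $W$ vanishes in the unit disc, and $|W|\le4$. So $w$ is smooth and even, takes values in $[1,10]$, and equals $10$ only at the origin. Also $|\nabla w|\le C\langle x\rangle^s$. Hence $f$ has the properties stated in Theorem 1.3.

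Let $R\ge1$ have a smooth density, with $\mathbb P(R>r)=r^{-\alpha}$ for $r\ge2$. Let $\Upsilon$ have a smooth even density supported in $[-1,1]$. An agent is of type $0$, $1$ or $2$, each with probability $1/3$. Its initial position is, respectively,

$$\text{standard Gaussian},\qquad(\pm R,\ e^{-R}\Upsilon),\qquad(e^{-R}\Upsilon,\ \pm R).$$

The sign is uniform, and all these variables are independent and $\mathscr F_0$-measurable. The resulting law $\rho_0$ has a smooth positive density and a finite $p$-th moment, and it is invariant under both coordinate reflections. Since $\gamma<1$,

$$\mathbb E\min\{1,R^kv\}\le Cv^\gamma\qquad\text{for all }v>0.\tag{6.3}$$

### 6.2. The initial fluctuation

Let $\xi=\frac1N\sum_i\Phi(X^i_0)$, and define $\delta=\delta_N$ by $\delta^a=N^{1/(\alpha\wedge2)-1}$. Thus $\delta$ is a negative power of $N$, and $\delta^a\ge N^{-1/2}$.

**Lemma 6.1.** *The event $\mathcal E_N=\{\delta^{a+\kappa}\le\xi_j\le\delta^{a-\kappa}\text{ for }j=1,2\}$ satisfies $\liminf_N\mathbb P(\mathcal E_N)\ge1/4$. Moreover,*

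$$\frac1N\,\mathbb E\Big(\sum_i|X^i_0|^2\Big)^{1/2}\le C\delta^a.\tag{6.4}$$

*Proof.* If $\alpha>2$, then $\xi/\delta^a$ converges in law to a centred Gaussian vector with nondegenerate coordinates. The function $W$ is odd in each coordinate and satisfies $x_1x_2W\ge0$. The covariance of the two coordinates is therefore

$$\int x_1x_2w^2\,d\rho_0=2\int x_1x_2w_0W\,d\rho_0\ge0 .$$

If $\alpha<2$, let $\Theta=\pm Re_j$ for type $j\in\{1,2\}$ and $\Theta=0$ for type $0$. Then $\Phi(X_0)-5\Theta$ is centred and square integrable. Also $1-\mathbb E\cos(v\cdot\Theta)\sim c(|v_1|^\alpha+|v_2|^\alpha)$ as $v\to0$. Hence $\xi/\delta^a$ converges in law to a vector with independent symmetric stable coordinates.

In both cases the limit gives mass at least $1/4$ to the open positive quadrant, which proves the first claim.

For $\alpha>2$, (6.4) is Jensen's inequality. For $\alpha<2$, the expectation in (6.4) is at most

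$$\big(N\,\mathbb E[|X_0|^2;|X_0|\le N^{1/\alpha}]\big)^{1/2}+N\,\mathbb E[|X_0|;|X_0|>N^{1/\alpha}]\le CN^{1/\alpha}.\qquad∎$$

### 6.3. The instability estimate

Write $m=m^N$ and $Q_j(t)=\int_0^tm_j^2\,dr$. Let $t_0\le T\wedge\frac12$ be small, and let $N$ be so large that $\delta\le t_0$. Define

$$\zeta=t_0\wedge\inf\Big\{t\ge0:\ m_j(t)\notin\big((t\vee\delta)^{a+1/4},\,(t\vee\delta)^{a-\eta}\big)\text{ for some }j\Big\}.\tag{6.5}$$

In the next proposition, the constants do not depend on $N$, $u$ or $t_0$.

**Proposition 6.2.** *Let $\delta\le u\le2t_0$. Outside an event of probability at most $Cu^\kappa$, the following holds. For every $t\le u\wedge\zeta$ there is a number $P_t$ with*

$$\Big|\frac1N\sum_i\Phi_1(X^i_t)-\xi_1-P_t\Big|\le Cu^{a+1/3},\qquad 0\le P_t\le Cu^{a-\eta+\kappa}.\tag{6.6}$$

*Moreover, for each $v\in\{u^{b-\eta},u^{b+2\eta}\}$,*

$$P_t\ge c\,(vu^{-\eta})^{-\varepsilon}\int_0^tm_2\,dr\qquad\text{whenever }Q_2(t)\le v^2.\tag{6.7}$$

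*The same statement holds with the two coordinates exchanged.*

*Proof.* Put $\vartheta=u\wedge\zeta$, $q=u^{b-\eta}$, and $Y^*=\sup_{t\le\vartheta}|Y_t|$ for any process $Y$. Before time $\vartheta$ we have $0<m_j\le u^{a-\eta}\le1$, so $Q_j(\vartheta)\le q^2$.

Call $Y$ *negligible* if $\mathbb EY^*\le Cu^{a+2/5}$. By Markov's inequality, a negligible process satisfies $Y^*\le u^{a+1/3}$ outside an event of probability $Cu^{1/15}\le Cu^\kappa$.

Let $I_j$ be the set of agents of type $j\in\{1,2\}$ with $R_i>u^{-\eta/k}$. For these agents,

$$R_i^ke^{-R_i}\le Cu^{b+1}.\tag{6.8}$$

For $i\in I_1$ we write $X^i=(x^i,y^i)$ and $\hat X^i=(\hat x^i,\hat y^i)$.

**Step 1: only distant agents matter.** We claim that

$$\frac1N\sum_i\Phi_1(X^i_t)-\xi_1-\frac1N\sum_{i\in I_1}U_0(x^i_t,y^i_t)\quad\text{is negligible.}\tag{6.9}$$

First consider the processes $\hat X^i$. By (6.2), $|x_j\partial_j\Phi|+|x_j^2\partial_j^2\Phi|\le C|x|$. In Itô's formula for $\Phi(\hat X^i)$, both coefficients are thus bounded by $C|\hat X^i|$, and the drift is an odd function of $\hat X^i$. Given the unordered pairs $\{X^i_0,-X^i_0\}$, the drifts are independent and centred. Using Doob's inequality for the martingale part, and then (6.4), we get

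$$\mathbb E\Big(\frac1N\sum_i\Phi(\hat X^i)-\xi\Big)^*\le C\sqrt u\,\delta^a\le Cu^{a+1/2}.$$

Next, (3.1) and (3.2) give $\|(\Phi(X^i)-\Phi(\hat X^i))^*\|_1\le C\langle X^i_0\rangle^kq$. The agents outside $I_1\cup I_2$ therefore contribute at most $Cu^{-\eta}q=Cu^{a+9/20}$ in expectation.

Finally, let $i\in I_1$. From the definition of $w$,

$$\big|\Phi(x)-x\,w_0(x)-U_0(x_1,x_2)\,e_1\big|\le C\langle x\rangle|x_2|,$$

and $x\,w_0(x)$ is globally Lipschitz. Lemma 3.2, applied to the second coordinate alone, and (6.8) give

$$\|(\hat y^i)^*\|_2\le Ce^{-R_i},\qquad\|(y^i)^*\|_2\le Cq .$$

By (6.2) and (6.8) we also have $\|U_0(\hat x^i,\hat y^i)^*\|_1\le Cq$. Therefore

$$\big\|\big(\Phi(X^i)-\Phi(\hat X^i)-U_0(x^i,y^i)\,e_1\big)^*\big\|_1\le CR_i\,q .$$

The same bound holds on $I_2$, with a main term parallel to $e_2$. Since $\mathbb ER<\infty$, claim (6.9) follows.

**Step 2: a backward heat flow.** Fix a constant $\bar Q\in(0,2q^2]$, and put $\tau_r=\sigma^2(\bar Q-Q_2(r))$. We work up to time $\vartheta$, or until $\tau_r$ reaches zero if that happens first.

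For $i\in I_1$, apply Itô's formula to $U(x^i_r,y^i_r,\tau_r)$. Since $U_\tau=\frac12U_{yy}$, the motion of $\tau_r$ cancels the term $\frac{\sigma^2}2m_2^2U_{yy}$. What remains is

$$dU=\mathsf K^i\,m_2\,dr+E^i\,dr+\sigma(x^i-m_1)U_x\,dB^i_1+\sigma(y^i-m_2)U_y\,dB^i_2,\tag{6.10}$$

where $\mathsf K^i$ is the kernel (6.1) evaluated along the path, and

$$E^i=-\lambda y^iU_y+\tfrac{\sigma^2}2(y^i)^2U_{yy}-\lambda(x^i-m_1)U_x+\tfrac{\sigma^2}2(x^i-m_1)^2U_{xx}.$$

Let $H_i=((x^i)^*)^k$, so that $\|H_i\|_2\le CR_i^k$. On the support of $U$ we have $|m_1|\le1\le|x|$. By (6.2) and (6.8), the initial value of $U$ and the integral of $E^i$ are together bounded by

$$Cq+Cu\min\{1,H_i\,(y^i)^*\}.$$

This bound does not depend on $\bar Q$. By (6.3), its sum over $I_1$ divided by $N$ has expectation at most $C(q+uq^\gamma)\le Cu^{a+1/2-\eta}$. It is therefore negligible.

**Step 3: the kernel and the martingale.** Put $L_i=\log(1+2\sigma^2q^2H_i^2)$. Since $\Delta^2\ge H_i^{-2}+\tau_r$,

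$$\int\sigma^2m_2^2\,\Delta^{-2}\,dr\le L_i .\tag{6.11}$$

By (6.3), $\mathbb P(i\in I_1,\ H_i>h)\le Ch^{-\gamma}$ for all $h>0$. Also $L_i+\sqrt{L_i}\le C\min\{qH_i,(qH_i)^{1/2}\}$. As $\frac12<\gamma<1$, it follows that $\mathbb E[L_i+\sqrt{L_i}\,;\,i\in I_1]\le Cq^\gamma$. Outside an event of probability $C(u^\kappa+N^{1-2\gamma})\le Cu^\kappa$, we thus have

$$\frac1N\sum_{i\in I_1}\big(L_i+\sqrt{L_i}\big)\le q^\gamma u^{-\kappa},\qquad\max_{i\in I_1}H_i\le N^2.\tag{6.12}$$

Assume (6.12). By (6.1), (6.11) and the Cauchy–Schwarz inequality,

$$0\le\frac1N\sum_{i\in I_1}\int_0^t\mathsf K^i\,m_2\,dr\le C\sqrt u\;q^\gamma u^{-\kappa}=Cu^{a-\eta+\kappa}.\tag{6.13}$$

Let $M^{\bar Q}$ be the sum over $I_1$ of the stopped martingales in (6.10), divided by $N$. By (6.2) and (6.11), on the event (6.12) its quadratic variation is at most

$$\frac C{N^2}\sum_{i\in I_1}(u+L_i)\le\frac{Cu}N .$$

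By the exponential martingale inequality, the probability that (6.12) holds and $\sup|M^{\bar Q}|>u^{a+1/3}$ is at most

$$2\exp\big(-cNu^{2a-1/3}\big)\le2\exp\big(-c\,\delta^{-1/3}\big).$$

Choose $A$, independent of $N$, with $N^{4-A}\le\delta^{2b+1}$. A union bound gives $\sup|M^{\bar Q}|\le u^{a+1/3}$ simultaneously for all $\bar Q\in(0,2q^2]$ in the grid $N^{-A}\mathbb N$. The additional exceptional probability is at most $CN^Ae^{-c\delta^{-1/3}}\le Cu^\kappa$.

Given $t\le\vartheta$, let $\bar Q$ be the smallest grid point exceeding $Q_2(t)$. It is at most $2q^2$. Define $P_t$ to be the middle term of (6.13) for this $\bar Q$. Since $\tau_t\le\sigma^2N^{-A}$ and $|U_\tau|\le CN^4$, replacing $U(x^i_t,y^i_t,\tau_t)$ by $U_0(x^i_t,y^i_t)$ costs at most $C\delta^{2b+1}$. Together with (6.9) and (6.10), this proves (6.6).

**Step 4: the lower bound.** Fix one of the two values of $v$, and put $h=vu^{-\eta}$. Let $J\subset I_1$ be the set of agents of type $1$ with $h^{-1/k}<R_i\le2h^{-1/k}$. We take $t_0$ small enough that $h^{-1/k}\ge4$.

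The cardinality of $J$ is binomial with mean $cNh^\gamma$, and $h^\gamma\ge u^a\ge N^{-1/2}$. By Chebyshev's inequality, $|J|\ge cNh^\gamma$ outside an event of probability $CN^{-1/2}\le Cu^\kappa$.

Call $i\in J$ *good* if $|y^i|\le h$ and $|x^i-x^i_0|\le R_i/2$ up to the time $\vartheta\wedge\inf\{t:Q_2(t)>v^2\}$. We apply (3.2) to the second coordinate, together with (6.8), and (3.3) to the first. This shows that the conditional probability that $i$ is not good is at most

$$C(v^2/h^2+u)\le Cu^{2\eta}.$$

By Markov's inequality, at least half of the agents in $J$ are good, outside an event of probability $Cu^{2\eta}$.

Suppose that $Q_2(t)\le v^2$. The grid point chosen in Step 3 then satisfies $\bar Q\le2v^2\le2h^2$. For a good agent and $r\le t$, we have $\chi(x^i_r)=1$, $ch\le\Delta\le Ch$ and $|z|\le C$. Hence $\mathsf K^i\ge c/h$ by (6.1). All the other kernels are nonnegative, so

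$$\frac1N\sum_{i\in I_1}\mathsf K^i\ge ch^{\gamma-1}=ch^{-\varepsilon}\qquad\text{on }[0,t].$$

This proves (6.7). The exchanged statement follows by symmetry. ∎

### 6.4. Proof of Theorem 1.3

Let $\mathcal G_N$ be the event that $\mathcal E_N$ occurs and that the conclusions of Proposition 6.2 hold for every $u=2^n\delta\le2t_0$, $n\ge0$. Summing the geometric series of exceptional probabilities gives

$$\liminf_N\mathbb P(\mathcal G_N)\ge\tfrac14-Ct_0^\kappa>\tfrac15$$

for small $t_0$. We claim that $\zeta=t_0$ on $\mathcal G_N$, if $t_0$ is small and $N$ is large.

Recall that $m_j(t)$ equals $\frac1N\sum_i\Phi_j(X^i_t)$ divided by a number in $[1,10]$. In particular, $\zeta>0$ on $\mathcal E_N$ for large $N$. Put $t=\zeta$, and let $u$ be the smallest number $2^n\delta$, $n\ge0$, with $u\ge t$. Then $t\vee\delta\le u\le2(t\vee\delta)$. By (6.6) and the upper bound on $\xi_1$,

$$m_1(t)\le Cu^{a-\eta+\kappa}.$$

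For the lower bound there are three cases.

- If $t\le\delta$, then $u=\delta$ and $\xi_1\ge u^{a+\kappa}$.
- If $t>\delta$ and $Q_2(t)\le u^{2(b+2\eta)}$, the lower barrier in (6.5) gives $\int_0^tm_2\,dr\ge cu^{a+5/4}$. Then (6.7) with $v=u^{b+2\eta}$ yields
$$P_t\ge c\,u^{-1-\varepsilon\eta}\,u^{a+5/4}=c\,u^{a+1/4-2\kappa}.$$
- If $t>\delta$ and $Q_2(t)>u^{2(b+2\eta)}$, the upper barrier gives $\int_0^tm_2\,dr\ge Q_2(t)/u^{a-\eta}\ge u^{a+1+5\eta}$. Then (6.7) with $v=u^{b-\eta}$ yields
$$P_t\ge c\,u^{-1+2\varepsilon\eta}\,u^{a+1+5\eta}\ge c\,u^{a+6\eta}.$$

In every case $\xi_1+P_t\ge cu^{a+1/4-2\kappa}$, which dominates the error $Cu^{a+1/3}$ in (6.6) when $t_0$ is small. The second coordinate is treated in the same way. Hence

$$c\,u^{a+1/4-2\kappa}\le m_j(\zeta)\le C\,u^{a-\eta+\kappa},\qquad j=1,2.$$

For small $t_0$, chosen independently of $N$, these bounds place $m_j(\zeta)$ strictly inside the interval in (6.5). By continuity, $\zeta=t_0$.

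This proves (1) for the positive sign, with $\nu=a+\frac14$. The negative sign follows because the system $(-X^i)_i$ has the same law as $(X^i)_i$.

To prove (2), fix $t\in(0,t_0]$, and let $\psi$ be $\Phi_1$ truncated to $[-L,L]$. By (3.2), $\|X^i_{t\wedge\zeta}\|_2\le C\langle X^i_0\rangle$. Therefore

$$\mathbb E\big[|\Phi_1-\psi|(X^i_t);\ \zeta=t_0\big]\le C\,\mathbb E\min\{\langle X_0\rangle,\langle X_0\rangle^2/L\},$$

which tends to zero as $L\to\infty$, uniformly in $N$. On $\{\zeta=t_0\}$ we have $\frac1N\sum_i\Phi_1(X^i_t)\ge t^\nu$. So, for a fixed large $L$ and all large $N$,

$$\mathbb P\Big(\frac1N\sum_i\psi(X^i_t)\ge\frac{t^\nu}2\Big)\ge\frac16 .$$

This average is centred, since $\psi$ is odd, so its variance is at least $t^{2\nu}/24$. By exchangeability, the variance equals $\operatorname{Cov}(\psi(X^1_t),\psi(X^2_t))+O(1/N)$. This proves (2).

Finally, $m\equiv0$ is a fixed point of $\mathcal T$ by symmetry. The two conditions in (1) define disjoint closed sets of curves, neither of which contains $0$. By Proposition A.1 and the portmanteau theorem, each of them contains a fixed point. This proves (3). ∎

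## Appendix A. Limit points of the particle system

Compactness was first used for the mean-field limit of CBO in [9]. The version below works directly with the consensus curve and needs only one moment.

**Proposition A.1.** *Let $f\in\mathcal O(s,0)$ and $\mathbb E|X_0|<\infty$. Then $(m^N)_N$ is tight in $C([0,T],\mathbb R^d)$, and every limit law is concentrated on the fixed points of $\mathcal T$.*

*Proof.* We have $|m^N_t|\le\frac CN\sum_i\big(|\hat X^i_t|+|X^i_t-\hat X^i_t|\big)$. The quantity $\varphi(t)=\|\sup_{r\le t}|m^N_r|\|_2^2$ is finite, because the coefficients of (1.1) grow linearly. By (3.2),

$$\varphi(t)\le C\Big(\frac1N\sum_i|X^i_0|\Big)^2+C\int_0^t\varphi(r)\,dr .$$

Grönwall's inequality gives $\mathbb E\sup_t|m^N_t|\le C\,\mathbb E|X_0|$.

Let $\bar m$ be the projection of $m^N$ onto the ball of radius $K$, and write $X^{i,m}$ for agent $i$ driven by a control $m$. Outside an event of probability $C/K$, we have $\bar m=m^N$ and $X^{i,\bar m}=X^i$ for all $i$. Tightness now follows from Proposition 3.3(2) and the lower bound on $w$.

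It remains to prove that

$$\sup_{t\le T}|m^N_t-\mathcal T(m^N)_t|\to0\quad\text{in probability},\tag{A.1}$$

where the deterministic map $\mathcal T$ is applied path by path. Since $\mathcal T$ is continuous, (A.1) identifies the limit laws.

Fix $K,\epsilon>0$ and a finite $\epsilon$-net of the ball of radius $K$. On each interval $[jh,(j+1)h)$, let $\tilde m$ be a point of the net nearest to $\bar m_{jh}$. This defines a control. By tightness we can choose $h$, independent of $N$, such that $\sup_t|\tilde m_t-\bar m_t|<2\epsilon$ with probability at least $1-\epsilon$.

Up to the first time at which $|\tilde m-\bar m|\ge2\epsilon$, Proposition 3.3(1) shows that the averages $\frac1N\sum_i\Psi(X^{i,\bar m})$ and $\frac1N\sum_i\Psi(X^{i,\tilde m})$ differ by at most $C_K\omega(\epsilon)$ in expected supremum norm. Up to the same time, (3.5) gives $|\mathcal T(\bar m)-\mathcal T(\tilde m)|\le C_K\omega(\epsilon)$.

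The paths of $\tilde m$ belong to a finite set of deterministic curves $g$, and this set does not depend on $N$. On $\{\tilde m=g\}$ we have $X^{i,\tilde m}=X^{i,g}$, by (3.2) applied up to the first time at which the two controls differ. For each $g$, the processes $\Psi(X^{i,g})$ are independent and identically distributed, with integrable supremum. The law of large numbers in $C([0,T],\mathbb R^{d+1})$ therefore gives

$$\sup_{t\le T}\Big|\mathcal M_\beta\Big(\frac1N\sum_i\delta_{X^{i,\tilde m}_t}\Big)-\mathcal T(\tilde m)_t\Big|\to0\quad\text{in probability}.$$

Letting $N\to\infty$, then $\epsilon\to0$, and then $K\to\infty$ proves (A.1). ∎
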